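# The Cost of Mean Separation for Riemannian Covariance on Hadamard Manifolds of Bounded Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

The Riemannian covariance of Soto, Wang, Huang and Chen compares two manifold-valued random objects by parallel transport between their Fréchet means. On a Hadamard manifold it is defined however far apart the means lie. This paper determines what that separation costs in estimation. Suppose the sectional curvature lies in $[-1,0]$, each object stays within distance $r\le1$ of its mean, and the means are at most $L\ge2$ apart. We show that the plug-in estimator is minimax on every such manifold, up to absolute constants. Over manifolds of a given dimension, the worst minimax risk from $n$ observations has order $r^2\min\{1,(1+r\Phi)/\sqrt n\}$. Here $\Phi=1$ in dimension two, $\Phi=\sqrt{\log L}$ in dimension three, and $\Phi=L$ in every higher dimension. These rates come from the Lipschitz constant of parallel transport in its endpoints, whose worst case is asymptotic to $\sqrt{(\log L)/2}$ in dimension three and to $L/3$ from dimension four on. Explicit metrics give the lower bounds. On symmetric spaces in this class, including symmetric positive definite (SPD) matrices of any size, the risk has order $r^2/\sqrt n$ at every separation.

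## 1 Introduction

In Euclidean space, the difficulty of estimating a covariance has nothing to do with where the means are, since translating one variable changes neither the covariance nor its sample version. On a curved manifold, the fluctuations of two random objects lie in different tangent spaces. The map that identifies these spaces depends on the means, so it must be estimated too.

Soto et al. (2026) identify the two spaces by parallel transport along the geodesic between the Fréchet means. One purpose of their construction is to handle variables whose supports are far apart. They prove consistency and $\sqrt n$-asymptotic normality for a fixed distribution, and their simulations on SPD matrices show stable estimates as the means separate. We ask how far such guarantees can be made uniform in the separation. Hadamard manifolds are the natural setting, because means and geodesics are unique and there is no cut locus.

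We make three contributions:

1. for every Hadamard manifold with curvature in $[-1,0]$ and data within unit distance of their means, we express the minimax risk through a holonomy modulus and show that the plug-in estimator attains it, up to absolute constants;
2. we find the worst-case Lipschitz constant of parallel transport over distance $L$ in this class, including its leading coefficient, in every dimension; and
3. we deduce that the worst-case sample size for a fixed small error at unit dispersion has order $1$ in dimension two, $\log L$ in dimension three and $L^2$ in higher dimensions, while it stays bounded on symmetric spaces.

## 2 Background

We first collect the geometric facts used in the proofs, for which Petersen (2016) and Karcher (1977) are references. We then describe the closest work on covariance and on holonomy.

### 2.1 Riemannian Geometry

A Hadamard manifold is a complete, simply connected Riemannian manifold with sectional curvature $K\le0$. For $d\ge2$, let $\mathcal H_d$ be the class of smooth $d$-dimensional Hadamard manifolds with $-1\le K\le0$. The lower bound fixes the unit of length. We write $\Gamma_p^q$ for parallel transport along the geodesic from $p$ to $q$, and $\|\cdot\|$ for the operator norm.

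Our convention is $K(x,y)=\langle R(x,y)y,x\rangle$ for orthonormal $x,y$. The manifold has *nonpositive curvature operator* if the form
$$B(x\wedge y,z\wedge w)=-\langle R(x,y)w,z\rangle$$
is positive semidefinite on bivectors. This holds on symmetric Hadamard manifolds. It also holds throughout $\mathcal H_3$, since every bivector in dimension three is decomposable.

Let $\mathcal M\in\mathcal H_d$. The distance between two geodesics is a convex function of time, and so is the norm of a Jacobi field. The function $\frac12\operatorname{dist}^2(\cdot,q)$ has gradient $-\log_pq$ at $p$. Its Hessian there has eigenvalues in $[1,s\coth s]$, where $s=\operatorname{dist}(p,q)$. Hence a bounded random object $X$ has a unique Fréchet mean $\mu$, characterized by $\mathbb E\log_\mu X=0$. Since $2\coth2<3$ and balls are convex,
$$|\Gamma_{p'}^p\log_{p'}q-\log_pq|\le3\operatorname{dist}(p,p')\quad\text{if }p,p'\text{ lie within distance 2 of }q.\tag{1}$$

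### 2.2 Related Literature - Covariance

Pennec (2006) defines the covariance of one random object in the tangent space at its mean. Abuqrais and Pigoli (2024) treat two objects by taking logarithms at a shared footpoint, and Petersen and Müller (2019) use parallel transport in Wasserstein space. We study the following quantity.

**Definition 2.1** (Soto et al., 2026). Let $X,Y$ have Fréchet means $\mu,\nu$. Their Riemannian covariance and correlation are
$$\operatorname{Cov}_{X,Y}=\mathbb E\langle\Gamma_\mu^\nu\log_\mu X,\log_\nu Y\rangle,\qquad
\mathcal R_{X,Y}=\frac{\operatorname{Cov}_{X,Y}}{\sqrt{\operatorname{Cov}_{X,X}\operatorname{Cov}_{Y,Y}}}.$$
For i.i.d. pairs $(X_i,Y_i)$ with sample Fréchet means $\hat\mu,\hat\nu$, the plug-in estimator is
$$\widehat{\operatorname{Cov}}=\frac1n\sum_{i=1}^n\langle\Gamma_{\hat\mu}^{\hat\nu}\log_{\hat\mu}X_i,\log_{\hat\nu}Y_i\rangle .$$

The limit theorems of Soto et al. transport to a fixed footpoint. Because the population geodesic is unknown, we take the footpoint on the sample geodesic, as their experiments do.

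Chang and Hu (2026) obtain minimax rates for the mean and covariance of manifold-valued curves, and show that an error in the mean can affect the covariance at first order. Their constants are for a fixed geometry and a fixed compact support. Das and Snášel (2026) give concentration and lower bounds for averages of transported vectors, with a holonomy term that reflects the choice of path. When the reference point is estimated, their bound involves a Lipschitz constant of parallel transport. We determine how large such a constant can be on $\mathcal H_d$, and show that its growth limits every estimator of $\operatorname{Cov}_{X,Y}$.

### 2.3 Related Literature - Holonomy

The classical estimate bounds holonomy by curvature times enclosed area (Buser and Karcher, 1981; see also Chanillo and Van Schaftingen, 2019). For a strip of length $L$ and width $\delta$ it gives $O(L\delta)$. Under pinched negative curvature the strip narrows exponentially and the bound becomes $O(\delta)$, a mechanism familiar from frame flows (Brin and Gromov, 1980). Routine Jacobi field calculations also give $O(\delta)$ on surfaces and symmetric spaces, and we include them for completeness. To our knowledge, the intermediate law $\sqrt{\log L}$ and the matching three-dimensional construction are new.

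Our four-dimensional example is a warped connection metric of the kind studied by Anderson (1987) and Belegradek (2012). Flats with curved normal bundles in nonpositive curvature already occur in the cusp closings of Hummel and Schroeder (1996). What we add is a choice of warping that keeps $K\in[-1,0]$ everywhere and attains, along the flat, the curvature bound of Berger (1960) and Karcher (1970).

## 3 Riemannian Covariance under Mean Separation

Theorem 3.4 is proved in Appendix A and Theorem 3.5 in Appendix B. The statistical results are proved in Appendix C.

### 3.1 Holonomy and Minimax Risk

Throughout, $n\ge1$, $L\ge2$ and $0<r\le1$.

**Assumption 3.1.** The means satisfy $\operatorname{dist}(\mu,\nu)\le L$. Almost surely, $\operatorname{dist}(X,\mu)\le r$ and $\operatorname{dist}(Y,\nu)\le r$.

Let $\mathcal P_{\mathcal M}(L,r)$ be the set of joint laws satisfying Assumption 3.1. Each of them meets the regularity conditions (A1)–(A6) of Soto et al., with a large ball as the convex set. The manifold is known to the statistician, and the minimax risk is
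$$\mathfrak R_n(\mathcal M,L,r)=\inf_{\widehat C}\ \sup_{P\in\mathcal P_{\mathcal M}(L,r)}\mathbb E_P|\widehat C-\operatorname{Cov}_{X,Y}|,$$
where $\widehat C$ ranges over all estimators based on $n$ i.i.d. pairs. To describe this risk, we compare the transports along two nearby geodesics.

**Definition 3.2** (Holonomy modulus). A quadruple $(\mu,\nu,\mu',\nu')$ is *$L$-admissible* if $\operatorname{dist}(\mu,\nu)\le L$ and $\operatorname{dist}(\mu',\nu')\le L$. Its *displacements* are $\operatorname{dist}(\mu,\mu')$ and $\operatorname{dist}(\nu,\nu')$. Put
$$G=\Gamma_\mu^\nu,\qquad G'=\Gamma_{\nu'}^\nu\Gamma_{\mu'}^{\nu'}\Gamma_\mu^{\mu'}.$$
Let $\operatorname{Hol}_{\mathcal M}(L,\delta)$ be the supremum of $\|G'-G\|$ over $L$-admissible quadruples with both displacements at most $\delta$. The *Lipschitz constant of transport* is
$$\Lambda_{\mathcal M}(L)=\sup\frac{\|G'-G\|}{\operatorname{dist}(\mu,\mu')+\operatorname{dist}(\nu,\nu')},$$
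taken over $L$-admissible quadruples with nonzero denominator.

In particular, $\operatorname{Hol}_{\mathcal M}(L,\delta)\le\min\{2,2\delta\Lambda_{\mathcal M}(L)\}$. Describing a minimax risk by a modulus of continuity is an idea of Donoho and Liu (1991). Here the modulus is purely geometric.

**Theorem 3.3** (Minimax risk on each manifold). For every $d\ge2$ and $\mathcal M\in\mathcal H_d$, set
$$\Psi=r^2\big(n^{-1/2}+\operatorname{Hol}_{\mathcal M}(L,r/\sqrt n)\big).$$
Then
$$\frac{\Psi}{3840}\le\mathfrak R_n(\mathcal M,L,r)\le\sup_{P\in\mathcal P_{\mathcal M}(L,r)}\mathbb E_P|\widehat{\operatorname{Cov}}-\operatorname{Cov}_{X,Y}|\le25\,\Psi .$$

### 3.2 Stability of Parallel Transport

Theorem 3.3 leaves a geometric question, which the next two theorems answer.

**Theorem 3.4** (Upper bounds). Let $\mathcal M\in\mathcal H_d$.

1. If $d=2$ or $\mathcal M$ is symmetric, then $\Lambda_{\mathcal M}(L)\le\tanh(L/2)$.
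2. If $\mathcal M$ has nonpositive curvature operator, in particular if $d=3$, then $\Lambda_{\mathcal M}(L)\le1+\sqrt{\tfrac12\log L}$.
3. In all cases, $\Lambda_{\mathcal M}(L)\le L/3+4$.

**Theorem 3.5** (Sharpness).

1. For each $\rho\in(0,1/100]$ there are $\mathcal M_3\in\mathcal H_3$ and $L_0$ such that
$$\liminf_{L\to\infty}\frac{\Lambda_{\mathcal M_3}(L)}{\sqrt{\frac12\log L}}\ge1-2\rho,$$
and $\operatorname{Hol}_{\mathcal M_3}(L,\delta)\ge\frac14\min\{1,\delta\sqrt{\log L}\}$ for all $L\ge L_0$ and $\delta>0$.
2. For each $d\ge4$ there is $\mathcal M_d\in\mathcal H_d$ such that, for all $L$ and all $\delta>0$,
$$\Lambda_{\mathcal M_d}(L)\ge L/3,\qquad\operatorname{Hol}_{\mathcal M_d}(L,\delta)\ge\min\{1,L\delta/3\}.$$

Consequently, as $L\to\infty$,
$$\sup_{\mathcal M\in\mathcal H_3}\Lambda_{\mathcal M}(L)\sim\sqrt{\tfrac12\log L},\qquad
\sup_{\mathcal M\in\mathcal H_d}\Lambda_{\mathcal M}(L)=\frac L3+O(1)\quad(d\ge4).$$

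### 3.3 Worst-case Rates and Riemannian Correlation

In this subsection, take $\rho=1/100$ in $\mathcal M_3$ and let $\mathcal M_2=\mathbb R^2$. Define
$$\Phi_2(L)=1,\qquad\Phi_3(L)=\sqrt{\log L},\qquad\Phi_d(L)=L\quad(d\ge4).$$
The symbol $\asymp$ hides only absolute constants.

**Theorem 3.6** (Cost of separation). For all $d\ge2$, $n\ge1$, $L\ge2$ and $0<r\le1$,
$$\sup_{\mathcal M\in\mathcal H_d}\mathfrak R_n(\mathcal M,L,r)\ \asymp\ \mathfrak R_n(\mathcal M_d,L,r)\ \asymp\ r^2\min\Big\{1,\frac{1+r\,\Phi_d(L)}{\sqrt n}\Big\}.$$
If $\mathcal M\in\mathcal H_d$ is symmetric, then $\mathfrak R_n(\mathcal M,L,r)\asymp r^2/\sqrt n$.

The manifold $\mathcal M_d$ does not depend on $n$, $L$ or $r$. Thus for each $d\ge3$ there is a fixed manifold on which no estimator is consistent uniformly in the separation. Below the critical sample size, even the sign of an almost perfect correlation cannot be found.

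**Corollary 3.7** (Sign of the correlation). For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. If $d\ge3$ and $1\le n\le c_\varepsilon r^2\Phi_d(L)^2$, then there are $P,P'\in\mathcal P_{\mathcal M_d}(L,r)$ such that

- $\mathcal R_{X,Y}\ge1-\varepsilon$ under $P$ and $\mathcal R_{X,Y}\le-1+\varepsilon$ under $P'$;
- the total variation distance between $P^{\otimes n}$ and $P'^{\otimes n}$ is at most $\varepsilon$.

## 4 Examples

### 4.1 Symmetric Positive Definite Matrices

With the affine-invariant metric, the SPD matrices of a given size form a symmetric Hadamard manifold. At the identity, orthonormal symmetric matrices $S,S'$ span a plane of curvature $-\frac14\|SS'-S'S\|_F^2\in[-1,0]$. Under Assumption 3.1, Theorems 3.3 and 3.4 therefore give
$$\mathbb E|\widehat{\operatorname{Cov}}-\operatorname{Cov}_{X,Y}|\le75\,r^2/\sqrt n$$
for every matrix size and every separation. This is a finite-sample counterpart of the stability that Soto et al. observe numerically.

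### 4.2 A Slowly Twisting Three-manifold

Fix $\rho\in(0,1/100]$. Let $\lambda,\psi$ be smooth functions on $\mathbb R$, put $k=\lambda^2-\lambda'$, and suppose that
$$|\lambda|\le\rho,\qquad0\le k\le\rho^2,\qquad0\le\psi\le(1-\rho)\sqrt k,\qquad|\psi'|\le\rho\sqrt k.\tag{2}$$
On $\mathbb R^3$ with coordinates $(t,u,z)$, consider
$$g_3=dz^2+\cosh^2\!z\,\big[dt^2+(du+W\,dt)^2\big],\qquad W=\lambda(t)\,u+2\psi(t)\tanh u\,\tanh z .\tag{3}$$

**Proposition 4.1.** Under (2), the metric $g_3$ is complete and $-(1+2\rho)\le K\le0$.

The surface $z=0$ has intrinsic curvature $-k(t)$ and is ruled by geodesics of $g_3$. Parallel frames along neighboring rulings turn against each other at a rate proportional to $\psi$, which may be almost $\sqrt k$. A large $k$ gives fast turning, but it also draws the rulings together. Taking $k$ of order $1/(t^2\log L)$ over most of the length balances these effects, and the accumulated turning has order $\int^L\sqrt k\,dt\asymp\sqrt{\log L}$. Appendix B places one such stretch for each scale along the $t$-axis and rescales the metric to obtain $\mathcal M_3$.

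### 4.3 A Flat Plane with Curved Normal Bundle

On $\mathbb R^2\times\mathbb C$ with coordinates $(x,y,w)$, consider
$$g_4=\cosh^2|w|\,(dx^2+dy^2)+\big|dw+\tfrac23\,i\,w\,x\,dy\big|^2 .\tag{4}$$

**Proposition 4.2.** The metric $g_4$ is smooth and complete, with $-1\le K\le0$. The plane $F=\{w=0\}$ is flat and totally geodesic. Transport around a rectangle of area $A$ in $F$ fixes the tangent plane of $F$ and rotates its normal plane through the angle $2A/3$.

For $d\ge4$ we take $\mathcal M_d=(\mathbb R^4,g_4)\times\mathbb R^{d-4}$. When both means lie in $F$ at distance $L$, moving them sideways by $3\pi/(2L)$ reverses every transported normal vector.

## 5 Discussion

Under Assumption 3.1 on $\mathcal H_d$, no estimator improves on the worst-case risk of the plug-in estimator by more than an absolute factor. Its root-$n$ rate is uniform in the separation on surfaces and symmetric spaces. In every dimension from three on, this uniformity can fail, although means and geodesics are unique and curvature is bounded. These conclusions are compatible with the limit theorems of Soto et al., which concern a fixed law.

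The lower-bound manifolds are built for the purpose, and we do not claim that they arise in applications. We have also not determined the sharp dependence on $r$ for $r>1$, or treated positive curvature, where conjugate points are a further source of instability.

## Appendix A. Parallel Transport Proofs

Let $\mathcal M\in\mathcal H_d$. Consider a unit-speed geodesic on $[0,\ell]$ with tangent $T$, and a Jacobi field $J\perp T$ with $|J(0)|=1$ and $J(\ell)=0$. Identify the tangent spaces along the geodesic by parallel transport, and define the skew-symmetric operator
$$D=\int_0^\ell R(J,T)\,dt .$$
We have $J''=-R(J,T)T$, and $|J(t)|\le1-t/\ell$ by convexity.

**Lemma A.1.** The constant $\Lambda_{\mathcal M}(L)$ is at most the supremum of $\|D\|$ over all such geodesics and fields with $\ell\le L$. Moreover, for every integer $N\ge1$,
$$\operatorname{Hol}_{\mathcal M}(L,N\delta)\le N\operatorname{Hol}_{\mathcal M}(L,\delta).\tag{5}$$

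*Proof.* Take an $L$-admissible quadruple. Let $\mu_s,\nu_s$, $s\in[0,1]$, be the geodesics from $\mu$ to $\mu'$ and from $\nu$ to $\nu'$. By convexity, $\operatorname{dist}(\mu_s,\nu_s)\le L$. The path $G_s=\Gamma_{\nu_s}^\nu\Gamma_{\mu_s}^{\nu_s}\Gamma_\mu^{\mu_s}$ joins $G$ to $G'$. Transports along a single geodesic compose, so $\|G_{s'}-G_s\|$ is the quantity $\|G'-G\|$ of the quadruple $(\mu_s,\nu_s,\mu_{s'},\nu_{s'})$. Cutting $[0,1]$ into $N$ equal parts gives (5).

Let $c(s,\cdot):[0,1]\to\mathcal M$ be the geodesic from $\mu_s$ to $\nu_s$. Let $V(s,t)$ be parallel along $c(\cdot,0)$ and along each $c(s,\cdot)$. Then $\nabla_t\nabla_sV=R(\partial_tc,\partial_sc)V$, and $\nabla_sV=0$ at $t=0$. Integrating in a parallel frame gives
$$\Big\|\frac{dG_s}{ds}\Big\|=\Big\|\int_0^1R(\partial_sc,\partial_tc)\,dt\Big\|.$$
The integral vanishes if $\mu_s=\nu_s$. Otherwise only the normal part of the Jacobi field $\partial_sc$ contributes. That part is a sum of two normal Jacobi fields, each vanishing at one end. At the other ends their norms are at most $\operatorname{dist}(\mu,\mu')$ and $\operatorname{dist}(\nu,\nu')$. Reparametrizing by arc length and integrating in $s$ proves the first claim. ∎

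**Proof of Theorem 3.4.** By Lemma A.1 it suffices to bound $\|D\|$.

***Nonpositive curvature operator.*** For unit $z,w$ we have $B(z\wedge w,z\wedge w)\le1$. The Cauchy–Schwarz inequality for $B$ therefore gives
$$\|R(x,y)\|^2\le-\langle R(x,y)y,x\rangle .\tag{6}$$
Thus $\|R(J,T)\|^2\le\langle J'',J\rangle\le1$. Integration by parts yields
$$\int_0^\ell t\,\langle J'',J\rangle\,dt=-\int_0^\ell\langle J',J\rangle\,dt-\int_0^\ell t\,|J'|^2dt\le\frac12 .$$
If $\ell\le1$, then $\|D\|\le1$. If $\ell>1$, then
$$\|D\|\le1+\Big(\int_1^\ell t\,\langle J'',J\rangle\,dt\Big)^{1/2}\Big(\int_1^\ell\frac{dt}t\Big)^{1/2}\le1+\sqrt{\tfrac12\log\ell}.$$

***Symmetric spaces.*** Here $R$ is constant in a parallel frame. Write $J(0)=\sum v_i$ with orthogonal $v_i$ satisfying $R(v_i,T)T=-a_i^2v_i$, where $0\le a_i\le1$. Reading the terms with $a_i=0$ as limits,
$$J(t)=\sum_i\frac{\sinh a_i(\ell-t)}{\sinh a_i\ell}\,v_i,\qquad \bar J:=\int_0^\ell J\,dt=\sum_i\frac{\tanh(a_i\ell/2)}{a_i}\,v_i .$$
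Since $D=R(\bar J,T)$, (6) gives $\|D\|^2\le\sum\tanh^2(a_i\ell/2)|v_i|^2\le\tanh^2(\ell/2)$.

***Surfaces.*** Write $J=fe$ with $e$ a parallel unit field and $f\ge0$. Then $f''=-Kf\le f$ and $\|D\|=f'(\ell)-f'(0)$. The maximum principle gives $f\ge f_1:=\sinh(\ell-t)/\sinh\ell$, with equality at both ends. Hence $\|D\|\le f_1'(\ell)-f_1'(0)=\tanh(\ell/2)$.

***General case.*** We recall the Berger–Karcher estimate. Put
$$Q(x,y,z,w)=\langle R(x,y)z,w\rangle+\tfrac12\big(\langle y,z\rangle\langle x,w\rangle-\langle x,z\rangle\langle y,w\rangle\big).$$
Then $|Q(x,y,y,x)|\le\frac12|x|^2|y|^2$. A symmetric bilinear form has the same norm as its quadratic form. Applying this first in $x$ and then in $y$ gives $|Q(x,y,z,w)+Q(x,z,y,w)|\le1$ for unit vectors. By the Bianchi identity,
$$3Q(x,y,z,w)=[Q(x,y,z,w)+Q(x,z,y,w)]-[Q(y,x,z,w)+Q(y,z,x,w)],$$
so $|Q|\le\frac23$ on unit vectors.

It follows that $\|R(J,T)\|\le\frac76|J|$, which settles the case $\ell\le1$. Now let $\ell\ge1$. For $z,w\perp T$ we have $\langle R(J,T)z,w\rangle=Q(J,T,z,w)$. The compression of $D$ to $T^\perp$ therefore has norm at most $\frac23\int|J|\,dt\le\ell/3$. The rest of the skew operator $D$ has norm $|DT|=|J'(0)-J'(\ell)|$. Since $|J''|\le|J|\le1$, Taylor's formula on $[0,1]$ and on $[\ell-1,\ell]$ gives $|J'(0)|\le\frac52$ and $|J'(\ell)|\le\frac32$. Hence $\|D\|\le\ell/3+4$. ∎

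## Appendix B. Proofs for the Examples

For an orthonormal coframe $\theta^i$ with dual frame $e_i$, write $\theta^{ij}=\theta^i\wedge\theta^j$. We use the structure equations
$$d\theta^i=-\sum_j\omega^i_j\wedge\theta^j,\qquad\omega^i_j=-\omega^j_i,\qquad\Omega^i_j=d\omega^i_j+\sum_l\omega^i_l\wedge\omega^l_j ,$$
where $\nabla e_j=\sum_i\omega^i_je_i$. A unit decomposable bivector $p=\sum_{i<j}p_{ij}\,e_i\wedge e_j$ has sectional curvature $\sum_{i<j}p_{ij}\Omega^i_j(p)$.

**Proof of Proposition 4.1.** Along a curve of finite length, the forms $dz$, $dt$ and $du+W\,dt$ have finite absolute integrals. Since $|W|\le\rho|u|+2\rho$, Grönwall's inequality bounds $u$ as well. The curve stays in a compact set, so $g_3$ is complete.

Write $c=\cosh z$, $\tau=\tanh z$ and $h=\tanh u$. Take
$$\theta^1=c\,dt,\qquad\theta^2=c\,(du+W\,dt),\qquad\theta^3=dz,$$
so that $e_1=c^{-1}(\partial_t-W\partial_u)$, $e_2=c^{-1}\partial_u$ and $e_3=\partial_z$. Put $\alpha=W_u/c$ and $\beta=W_z/2=\psi h/c^2$. Then $d\theta^1=\tau\theta^{31}$ and $d\theta^2=\tau\theta^{32}-\alpha\theta^{12}+2\beta\theta^{31}$, which gives
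$$\omega^1_2=\alpha\theta^2+\beta\theta^3,\qquad\omega^1_3=\tau\theta^1+\beta\theta^2,\qquad\omega^2_3=\beta\theta^1+\tau\theta^2 .\tag{7}$$
Using $\beta_z+2\tau\beta=0$ and $\alpha_z+\tau\alpha=2e_2\beta$, we obtain
$$\begin{aligned}
\Omega^1_2&=-v_0\,\theta^{12}+v_1\theta^{13}-v_2\theta^{23},\\
\Omega^1_3&=v_1\theta^{12}-(1+3\beta^2)\,\theta^{13},\\
\Omega^2_3&=-v_2\theta^{12}-(1-\beta^2)\,\theta^{23},
\end{aligned}$$
where
$$v_0=\tau^2+\alpha^2-e_1\alpha-\beta^2,\qquad v_1=e_1\beta-2\alpha\beta,\qquad v_2=e_2\beta .$$
We must show that the eigenvalues of
$$B=\begin{pmatrix}v_0&-v_1&v_2\\-v_1&1+3\beta^2&0\\v_2&0&1-\beta^2\end{pmatrix}$$
lie in $[0,1+2\rho]$.

From $h'=1-h^2$ and $\cosh^2u\ge2|u|$ we have
$$h^2+h'^2\le1,\qquad|uh'|\le\tfrac12,\qquad|uh''|\le1,\qquad|h'^2+hh''|\le1 .$$
Next, $c^2(\alpha^2-e_1\alpha)=W_u^2-W_{ut}+WW_{uu}=k+E$, where
$$E=2\tau\big[(2\lambda\psi-\psi')h'+\lambda\psi\,uh''\big]+4\psi^2\tau^2(h'^2+hh'').$$
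By (2), $|E|\le8\rho\sqrt k\,|\tau|+4k\tau^2\le32\rho^2k+\tau^2$. Therefore
$$c^2v_0=\sinh^2z+k+E-c^2\beta^2\ge(1-32\rho^2)k-\psi^2h^2 .$$
For the off-diagonal entries,
$$c^3v_1=\psi'h-\psi Wh'-2\psi W_uh,\qquad c^3v_2=\psi h'.$$
Since $|Wh'|\le\frac52\rho$ and $|W_u|\le3\rho$, we get $|cv_1|\le10\rho\sqrt k$. Also $|cv_2|\le\psi h'$ and $|\beta|\le\rho$. The Schur complement of the lower block of $B$ thus satisfies
$$c^2\Big(v_0-\frac{v_1^2}{1+3\beta^2}-\frac{v_2^2}{1-\beta^2}\Big)\ge(1-132\rho^2)k-\frac{\psi^2(h^2+h'^2)}{1-\rho^2}\ge\Big(\frac{2\rho}{1+\rho}-132\rho^2\Big)k\ge0 .$$
So $B$ is positive semidefinite.

Finally, $k+E\le13\rho^2$ gives $v_0\le1$. The largest eigenvalue of $B$ is then at most $1+3\rho^2+(v_1^2+v_2^2)^{1/2}\le1+2\rho$. ∎

**Proof of Theorem 3.5, part 1.**

***Choice of $\lambda$ and $\psi$.*** Let $t_0=2\rho^{-2}$. For each integer $j$ with $e^j\ge4t_0$, define on $I_j=[t_0,e^j]$
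$$m_j(t)=j+1-\log t\ge1,\qquad y_j(t)=2t\,m_j(t).$$
Since $y_j'=2m_j-2$, the inequalities
$$y\ge t_0,\qquad-1\le y'\le y\tag{8}$$
hold strictly for $y_j$ on $I_j$.

Multiply $y_j'$ by a cutoff that equals one on $I_j$ and is supported in a small neighborhood of it, and integrate. This extends $y_j|_{I_j}$ to a smooth function that satisfies (8) and is constant on each side of that neighborhood. Place translates of these pieces successively along the line, far enough apart that consecutive constants can be joined smoothly and monotonically with $|y'|\le1$. The result is one smooth function $y$ on $\mathbb R$ that satisfies (8) and contains a translate of every $y_j|_{I_j}$.

Set $\lambda=1/y$. Then $0<\lambda\le\rho$ and $k=(1+y')/y^2\in[0,\rho^2]$. On the $j$th piece, in the coordinate of $I_j$,
$$k=\frac{2m_j-1}{4t^2m_j^2},\qquad\frac{k'}k=\frac1t\Big(-2+\frac2{m_j}-\frac2{2m_j-1}\Big)\in\Big[-\frac2t,0\Big].$$
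Choose a smooth $\varphi_j$ with values in $[0,1]$, supported inside $I_j$, equal to one on $[2t_0,e^j-t_0]$, and with $|\varphi_j'|\le2/t_0$. Put $\psi=(1-\rho)\varphi_j\sqrt k$ on the $j$th piece and $\psi=0$ off the pieces. Then $|\psi'|\le3\sqrt k/t_0\le\rho\sqrt k$, so (2) holds. By Proposition 4.1, $(\mathbb R^3,g_3)$ is a Hadamard manifold.

***Transport along the rulings.*** On $z=0$, (7) gives
$$\nabla_{e_1}e_1=0,\qquad\nabla_{e_1}e_2=-\beta e_3,\qquad\nabla_{e_1}e_3=\beta e_2 .$$
So the integral curves of $e_1$ in $z=0$, which solve $u'=-\lambda u$, are unit-speed geodesics. On the $j$th piece they are
$$\gamma_{u_0}(t)=(t,\,u_0f(t),\,0),\qquad f(t)=\sqrt{m_j(t)/m_j(t_0)}\le1 .$$
In the frame $(e_i)$, transport along $\gamma_{u_0}|_{I_j}$ fixes $e_1$ and rotates $(e_2,e_3)$ through
$$\Theta(u_0)=\int_{I_j}\psi(t)\tanh(u_0f(t))\,dt .$$
Put $A_j=\Theta'(0)$. Substituting $dm_j=-dt/t$ shows that, as $j\to\infty$,
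$$A_j=\frac{1-\rho}{\sqrt{m_j(t_0)}}\int_{I_j}\varphi_j\sqrt{\frac12-\frac1{4m_j}}\ \frac{dt}t\ \sim\ (1-\rho)\sqrt{j/2}.\tag{9}$$
Since $\frac34x\le\tanh x\le x$ on $[0,1]$,
$$\tfrac34A_ju_0\le\Theta(u_0)\le A_ju_0\qquad(0\le u_0\le1).\tag{10}$$

***Holonomy.*** Let $\mu,\nu$ be the endpoints of $\gamma_0|_{I_j}$, and $\mu',\nu'$ those of $\gamma_{u_0}|_{I_j}$. This quadruple is $e^j$-admissible for $g_3$, with displacements at most $u_0$ and $u_0\,m_j(t_0)^{-1/2}$.

By (7), the connection matrix has norm at most $2$ on unit vectors. Transport along a path of length $\delta$ is therefore within $2\delta$ of the identity matrix in the frame $(e_i)$. In this frame,
$$G=I,\qquad\|G'-\operatorname{Rot}(\Theta(u_0))\|\le4u_0,\tag{11}$$
where $\operatorname{Rot}$ denotes rotation of $(e_2,e_3)$. Hence $\|G'-G\|\ge2\sin(\Theta(u_0)/2)-4u_0$.

Let $\mathcal M_3=(\mathbb R^3,(1+\rho)^2g_3)$, which lies in $\mathcal H_3$. Rescaling multiplies distances by $1+\rho$ and leaves transport unchanged. Given a large $L$, take $j=\lfloor\log(L/(1+\rho))\rfloor$. Letting $u_0\to0$ gives
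$$\Lambda_{\mathcal M_3}(L)\ge\frac{A_j-4}{(1+\rho)(1+m_j(t_0)^{-1/2})}.$$
With (9) and $(1-\rho)/(1+\rho)\ge1-2\rho$, this proves the first assertion.

Choose $L_0$ so that $L\ge L_0$ implies
$$A_j\ge20,\qquad A_j/(1+\rho)\ge\tfrac12\sqrt{\log L}.\tag{12}$$
Take $u_0=\min\{\delta/(1+\rho),1/A_j\}$. Then $\Theta(u_0)\le1$, and (10) gives $2\sin(\Theta(u_0)/2)\ge0.7A_ju_0$. So
$$\|G'-G\|\ge(0.7A_j-4)u_0\ge\tfrac12A_ju_0\ge\tfrac14\min\{1,\delta\sqrt{\log L}\}.\qquad∎$$

**Proof of Proposition 4.2.** The function $\cosh^2|w|$ is a power series in $|w|^2$, so $g_4$ is smooth. Writing $w=se^{i\phi}$,
$$g_4=\cosh^2\!s\,(dx^2+dy^2)+ds^2+s^2\big(d\phi+\tfrac23x\,dy\big)^2 .$$
Thus $x,y,s$ are bounded along curves of finite length, and $g_4$ is complete. By continuity it suffices to bound the curvature for $s>0$. Put
$$c=\cosh s,\qquad\tau=\tanh s,\qquad m=\frac s{3c^2},\qquad q=\frac{1-s\tau}{3c^2},\qquad \zeta=\frac\tau s-m^2 .$$
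Take $\theta^1=c\,dx$, $\theta^2=c\,dy$, $\theta^3=ds$ and $\theta^4=s(d\phi+\frac23x\,dy)$. Then $d\theta^4=s^{-1}\theta^{34}+2m\theta^{12}$, and
$$\omega^1_3=\tau\theta^1,\quad\omega^2_3=\tau\theta^2,\quad\omega^3_4=-s^{-1}\theta^4,\quad\omega^1_2=-m\theta^4,\quad\omega^1_4=-m\theta^2,\quad\omega^2_4=m\theta^1 .$$
Using $m'=m(s^{-1}-2\tau)$ and $q=m(s^{-1}-\tau)$, we obtain
$$\begin{aligned}
\Omega^1_2&=-(\tau^2+3m^2)\theta^{12}-2q\,\theta^{34},&\Omega^3_4&=-2q\,\theta^{12},\\
\Omega^1_3&=-\theta^{13}-q\,\theta^{24},&\Omega^2_4&=-\zeta\,\theta^{24}-q\,\theta^{13},\\
\Omega^2_3&=-\theta^{23}+q\,\theta^{14},&\Omega^1_4&=-\zeta\,\theta^{14}+q\,\theta^{23}.
\end{aligned}$$
A unit decomposable bivector satisfies the Plücker relation $p_{12}p_{34}=p_{13}p_{24}-p_{14}p_{23}$. Its curvature is therefore
$$K=-(\tau^2+3m^2)p_{12}^2-p_{13}^2-p_{23}^2-\zeta(p_{14}^2+p_{24}^2)-6q\,p_{12}p_{34}.$$

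We have $|1-s\tau|\le\max\{1,s\}$ and $c^2\ge(1+s^2/2)^2\ge\max\{1+s^2,2s^2\}$. Hence $(1-s\tau)^2+s^2/3\le c^2$, that is,
$$9q^2+3m^2\le c^{-2}.\tag{13}$$
Since $c^{-2}\le\tau/s\le1$, it follows that $9q^2\le\zeta\le1$. Using the Plücker relation again,
$$-K\ge(p_{13}+3q\,p_{24})^2+(p_{23}-3q\,p_{14})^2\ge0 .$$
Using $\sum p_{ij}^2=1$ and (13),
$$1+K\ge(c^{-2}-3m^2)p_{12}^2+p_{34}^2-6q\,p_{12}p_{34}\ge(3q\,p_{12}-p_{34})^2\ge0 .$$

The plane $F$ is the fixed set of the isometry $w\mapsto-w$, so it is totally geodesic. Its metric is $dx^2+dy^2$. Transport along $F$ preserves its oriented normal bundle, whose curvature form is $\lim_{s\to0}\Omega^3_4=-\frac23\,dx\wedge dy$. Since $SO(2)$ is abelian, Stokes' theorem gives the stated angle. ∎

**Proof of Theorem 3.5, part 2.** A Euclidean factor preserves the bounds $-1\le K\le0$. Let $[\mu,\nu]$ and $[\mu',\nu']$ be the sides of length $L$ of an $L\times\delta'$ rectangle in $F$, with the same direction. Proposition 4.2 gives $\|G'-G\|=2|\sin(L\delta'/3)|$. Dividing by $2\delta'$ and letting $\delta'\to0$ yields $\Lambda_{\mathcal M_d}(L)\ge L/3$. For the modulus, take $\delta'=\min\{\delta,3/L\}$ and use $2\sin x\ge x$ on $[0,1]$. ∎

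## Appendix C. Minimax Proofs

The lower bounds need two close laws whose Fréchet means are exactly the points of a given quadruple. A convexity argument provides them with constants free of the dimension.

**Lemma C.1.** Let $\mathcal M\in\mathcal H_d$, and let $(\mu,\nu,\mu',\nu')$ be $L$-admissible with displacements at most $\delta$. Let $a\in T_\mu\mathcal M$ and $b\in T_\nu\mathcal M$ be unit vectors. Put $\sigma=r/2$ and $\kappa=6\delta/r$, and suppose $0<\kappa\le\eta\le\frac12$. Then there are finitely supported $P,P'\in\mathcal P_{\mathcal M}(L,r)$, with means $(\mu,\nu)$ and $(\mu',\nu')$, such that:

1. $\chi^2(P',P)\le3\kappa^2/\eta$;
2. under $P$, $\operatorname{Cov}_{X,Y}=(1-\eta)\sigma^2\langle Ga,b\rangle$, and both Fréchet variances equal $\sigma^2$;
3. under $P'$, $|\operatorname{Cov}_{X,Y}-(1-\eta)\sigma^2\langle G'a,b\rangle|\le4\kappa\sigma^2$, and both Fréchet variances lie in $[(1-\kappa)^2\sigma^2,(1+\kappa)^2\sigma^2]$.

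*Proof.* For a unit vector $w\in T_\mu\mathcal M$, define
$$F_X(w)=\sigma^{-1}\Gamma_{\mu'}^\mu\log_{\mu'}\exp_\mu(\sigma w).$$
By (1), $|F_X(w)-w|\le\kappa$. Hence $\bar F=\frac12(F_X(a)+F_X(-a))$ has norm at most $\kappa$. Put $t=\kappa/\eta\le1$ and
$$S(w)=\tfrac{1+t}2F_X(w)+\tfrac{1-t}2F_X(-w).$$
Then $|S(w)-tw|\le\kappa$, so $\langle S(w),w\rangle\ge t-\kappa=\kappa(1-\eta)/\eta$ for every unit $w$.

By the separation theorem, the convex hull of the compact range of $S$ contains the closed ball of radius $\kappa(1-\eta)/\eta$ about zero. So there is a finitely supported random unit vector $w_X$ with
$$(1-\eta)\bar F+\eta\,\mathbb ES(w_X)=0 .\tag{14}$$
Define $F_Y$ and $w_Y$ in the same way from $\nu,\nu',b$.

Let $\xi_0,\xi_1,\xi_2$ be random signs, with $\xi_0,\xi_1,\xi_2,w_X,w_Y$ independent. Using a further independent choice, set
$$(U,V)=\begin{cases}(\xi_0a,\ \xi_0b)&\text{with probability }1-\eta,\\(\xi_1w_X,\ \xi_2w_Y)&\text{with probability }\eta,\end{cases}$$
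and let $(X,Y)=(\exp_\mu\sigma U,\exp_\nu\sigma V)$. Under $P$ all three signs are fair. Under $P'$ the sign $\xi_0$ is fair and $\mathbb E\xi_1=\mathbb E\xi_2=t$.

Under $P$ we have $\mathbb EU=0$ and $\mathbb EV=0$, so the means are $\mu,\nu$ and item 2 follows. Under $P'$, (14) says that $\mathbb EF_X(U)=0$, so $X$ has mean $\mu'$. Likewise $Y$ has mean $\nu'$. Both laws satisfy Assumption 3.1, because $\sigma+\delta\le r$.

If we record the chosen case and the variables it uses, the likelihood ratio is $1$ in the first case and $(1+t\xi_1)(1+t\xi_2)$ in the second. By data processing,
$$\chi^2(P',P)\le\eta\big((1+t^2)^2-1\big)\le3\eta t^2=3\kappa^2/\eta .$$

Under $P'$, we have $\operatorname{Cov}_{X,Y}=\sigma^2\,\mathbb E\langle G'F_X(U),F_Y(V)\rangle$. Replacing $F_X(U),F_Y(V)$ by $U,V$ changes the expectation by at most $2\kappa+\kappa^2\le3\kappa$. Also, $\mathbb E\langle G'U,V\rangle$ differs from $(1-\eta)\langle G'a,b\rangle$ by at most $\eta t^2\le\kappa$. The variance bounds hold because $|F_X|$ and $|F_Y|$ lie in $[1-\kappa,1+\kappa]$. ∎

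**Proof of Theorem 3.3.** Write $\delta_n=r/\sqrt n$ and $H=\operatorname{Hol}_{\mathcal M}(L,\delta_n)$. The middle inequality is immediate.

***Upper bound.*** Let $U_i=\log_\mu X_i$ and $V_i=\log_\nu Y_i$. The function $\frac1{2n}\sum_i\operatorname{dist}^2(\cdot,X_i)$ is $1$-strongly convex, so $\operatorname{dist}(\hat\mu,\mu)\le|\frac1n\sum_iU_i|$. The same holds for $\hat\nu$. Thus $\Delta=\operatorname{dist}(\hat\mu,\mu)+\operatorname{dist}(\hat\nu,\nu)$ satisfies $\Delta\le2r$ and $\mathbb E\Delta\le2\delta_n$. Put
$$\hat U_i=\Gamma_{\hat\mu}^\mu\log_{\hat\mu}X_i,\qquad\hat V_i=\Gamma_{\hat\nu}^\nu\log_{\hat\nu}Y_i,\qquad\hat G=\Gamma_{\hat\nu}^\nu\Gamma_{\hat\mu}^{\hat\nu}\Gamma_\mu^{\hat\mu}.$$
Then $\widehat{\operatorname{Cov}}=\frac1n\sum_i\langle\hat G\hat U_i,\hat V_i\rangle$, and $|\hat U_i|,|\hat V_i|\le2r$. By (1),
$$|\langle\hat G\hat U_i,\hat V_i\rangle-\langle GU_i,V_i\rangle|\le6r\Delta+r^2\|\hat G-G\| .\tag{15}$$

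The sample means may be more than $L$ apart. Let $\tilde\mu$ be the point of the segment $[\hat\mu,\hat\nu]$ nearest to $\hat\mu$ among those within distance $L$ of $\hat\nu$. Then $\operatorname{dist}(\tilde\mu,\hat\mu)\le\Delta$ and $\operatorname{dist}(\tilde\mu,\mu)\le2\Delta\le4$. Theorem 3.4 gives $\Lambda_{\mathcal M}(4)\le6$, so
$$\|\Gamma_{\hat\mu}^{\tilde\mu}\Gamma_\mu^{\hat\mu}-\Gamma_\mu^{\tilde\mu}\|\le6\Delta .$$
Now $\Gamma_{\hat\mu}^{\hat\nu}=\Gamma_{\tilde\mu}^{\hat\nu}\Gamma_{\hat\mu}^{\tilde\mu}$, and $(\mu,\nu,\tilde\mu,\hat\nu)$ is $L$-admissible. With (5), this yields
$$\|\hat G-G\|\le6\Delta+\operatorname{Hol}_{\mathcal M}(L,2\Delta)\le6\Delta+(1+2\Delta/\delta_n)H .$$
Hence $\mathbb E\|\hat G-G\|\le12\delta_n+5H$. The average $\frac1n\sum_i\langle GU_i,V_i\rangle$ has mean $\operatorname{Cov}_{X,Y}$ and standard deviation at most $r^2/\sqrt n$. Combining this with (15) and $r\le1$,
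$$\mathbb E|\widehat{\operatorname{Cov}}-\operatorname{Cov}_{X,Y}|\le r^2(25n^{-1/2}+5H)\le25\Psi .$$

***Lower bound.*** We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If the covariances under $P,P'\in\mathcal P_{\mathcal M}(L,r)$ differ by $\gamma$, then $\mathfrak R_n\ge\frac12\gamma(1-\operatorname{TV})$, where
$$\operatorname{TV}=\operatorname{TV}(P^{\otimes n},P'^{\otimes n})\le\tfrac12\sqrt{(1+\chi^2(P',P))^n-1}.\tag{16}$$
In particular, $\chi^2(P',P)\le1/(2n)$ implies $\mathfrak R_n\ge\gamma/4$.

Apply Lemma C.1 with $\eta=\frac12$ and $\delta=\delta_n/24$. Then $\kappa=1/(4\sqrt n)$ and $\chi^2(P',P)\le3/(8n)$. Choose $a,b$ with $\langle(G'-G)a,b\rangle=\|G'-G\|$, so that $\gamma\ge\sigma^2(\frac12\|G'-G\|-n^{-1/2})$. Taking the supremum over quadruples and using (5),
$$\mathfrak R_n\ge\frac{r^2}{16}\Big(\frac H{48}-\frac1{\sqrt n}\Big).\tag{17}$$

Next take $X=\exp_\mu(\sigma\xi_1a)$ and $Y=\exp_\mu(\sigma\xi_2a)$, where $\xi_1,\xi_2$ are fair signs. Let $\mathbb E\xi_1\xi_2$ equal $0$ under one law and $1/(2\sqrt n)$ under the other. All means equal $\mu$, the $\chi^2$ divergence is $1/(4n)$, and $\gamma=\sigma^2/(2\sqrt n)$. Thus
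$$\mathfrak R_n\ge\frac{r^2}{16}\cdot\frac1{2\sqrt n}.\tag{18}$$
Adding $\frac15$ of (17) to $\frac45$ of (18) gives $\mathfrak R_n\ge\frac{r^2}{16}\big(\frac H{240}+\frac1{5\sqrt n}\big)\ge\Psi/3840$. ∎

**Proof of Theorem 3.6.** For the upper bounds, insert Theorem 3.4 and $\operatorname{Hol}_{\mathcal M}(L,\delta)\le\min\{2,2\delta\Lambda_{\mathcal M}(L)\}$ into Theorem 3.3.

For the lower bounds, insert Theorem 3.5 into Theorem 3.3. This covers $d\ge4$, and $d=3$ with $L\ge L_0$. When $d=2$, or $d=3$ and $L<L_0$, the product $r\Phi_d(L)$ is bounded by an absolute constant, so the term $r^2/\sqrt n$ in $\Psi$ suffices. The same term gives the lower bound on symmetric spaces. ∎

**Proof of Corollary 3.7.** Write $\Phi=\Phi_d(L)$. The hypothesis forces $\Phi\ge c_\varepsilon^{-1/2}$, so $L\ge L_0$ once $c_\varepsilon$ is small. We claim that there are a number $\delta\le9/\Phi$, an $L$-admissible quadruple with displacements at most $\delta$, and a unit vector $a$ such that
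$$|G'a+Ga|\le4\delta .$$
For $d\ge4$, take the rectangle of width $\delta=3\pi/(2L)$ in $F$, with $a$ normal to $F$ in the first factor. For $d=3$, continuity and (10) give $u_0\le4\pi/(3A_j)$ with $\Theta(u_0)=\pi$. Take $\delta=(1+\rho)u_0$ and $a$ along $e_2$, and use (11) and (12).

Apply Lemma C.1 with $b=Ga$ and $\eta=\varepsilon/2$. Here $\kappa\le54/(r\Phi)\le54\sqrt{c_\varepsilon/n}$, which is at most $\eta$ for small $c_\varepsilon$. The correlation is $1-\eta$ under $P$. Since $4\delta\le\kappa$, it is $-(1-\eta)+O(\kappa)$ under $P'$, with an absolute implied constant. Moreover, $n\chi^2(P',P)\le3\cdot54^2c_\varepsilon/\eta$. By (16), both conclusions hold when $c_\varepsilon$ is small enough in terms of $\varepsilon$ alone. ∎
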